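\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Haus}{\mathbb{H}}
\newcommand{\E}{\mathcal{E}}

\title{\bf On the compactness properties of a visual distance: a short proof by peak matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\E$ be the space of non-negative upper semicontinuous functions on $[0,1]$, and let $\Haus$ be the Hausdorff distance between their hypographs. Cholaquidis, Cuevas and Fraiman showed that $(\E,\Haus)$ is complete and separable, that its closed bounded sets are compact, and that the maximum value is a continuous functional on it. We give a short, self-contained proof of the whole theorem. It follows one highest point of each function over each rational interval. Once these points converge, their heights give a formula for the limit function and a bound for the distance to it. No compactness or completeness theorem for spaces of sets or of functions is used.
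\end{abstract}
\noindent{\it Key words}: Hausdorff metric, hypograph, upper semicontinuity, selection theorem.

\section{Introduction: compactness in a space of spectra}

Statistical procedures for functional data depend on a distance between curves, and their theory depends on the topology of that distance. Completeness and separability are the usual minimal requirements. Compactness of the closed balls is much rarer, since no infinite-dimensional normed space has it.

For curves with tall, thin spikes, such as mass spectra, \citet{ccf} studied the Hausdorff distance between the regions under the graphs. Their main result (Theorem 1 there, and Theorem \ref{topo} below) says that this ``visual'' distance has all three properties, and that it makes the maximum of a curve a continuous functional. This note is about the proof of that result.

\subsection{Our proposal: to follow the peaks}

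Two spectra are often compared by splitting the horizontal axis into short windows and matching the highest peaks in each window. This procedure is enough to prove the theorem, for two reasons. First, two functions whose peaks have similar heights in every window are close. Second, peaks are points of a rectangle, so they converge along a subsequence, and their limits are the peaks of an explicit function. Each of these facts takes a few lines to check. The subsequence comes from the Bolzano--Weierstrass theorem and a single diagonal extraction.

Section \ref{thedistance} contains the definitions, a review of earlier arguments and the statement of the theorem. Section \ref{conclu} compares the proofs. Our proof is written out in the Appendix.

\section{The Hausdorff distance between hypographs}\label{thedistance}

On the non-empty compact subsets of the Euclidean plane, the Hausdorff metric is
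$$
d_H(A,C)=\max\Big\{\max_{p\in A}d(p,C),\ \max_{p\in C}d(p,A)\Big\}.
$$
Let $\E$ be the set of functions $f:[0,1]\to[0,\infty)$ that are upper semicontinuous (USC), that is, such that $\{f<c\}$ is open in $[0,1]$ for every real $c$. For $f,g\in\E$ put
$$
H_f=\{(x,y):\ x\in[0,1],\ 0\le y\le f(x)\},\qquad \Haus(f,g)=d_H(H_f,H_g).
$$
The hypograph $H_f$ is indeed compact. It is bounded because the increasing open sets $\{f<c\}$ cover $[0,1]$. It is closed because its complement in $[0,1]\times[0,\infty)$ is the union of the open sets $\{f<c\}\times(c,\infty)$. Since $H_f$ determines $f$, the distance $\Haus$ is a metric. Also, the part of $H_f$ over a non-empty closed set has a highest point, so $f$ attains a maximum on every such set.

\subsection{Peaks and their matching}

Let $I\subset[0,1]$ be a non-empty interval, with closure $\bar I$. We call a point $(s,a)$ a {\it peak of $f$ over $I$} if
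\begin{equation}\label{peak}
s\in\bar I\qquad\text{and}\qquad f(x)\le a\le f(s)\quad\text{for all }x\in I.
\end{equation}
Every $f\in\E$ has one: take a maximizer $s$ of $f$ on $\bar I$, and $a=f(s)$.

\begin{prop}\label{match}
Let $I_1,\dots,I_k$ be intervals of length at most $\eps$ whose union is $[0,1]$. Let $f,g\in\E$ have peaks $(s_j,a_j)$ and $(t_j,b_j)$, respectively, over $I_j$. Then
$$
\Haus(f,g)\le\eps+\max_{1\le j\le k}|a_j-b_j|.
$$
\end{prop}

\begin{remark}
The use of both $I$ and $\bar I$ in (\ref{peak}) is deliberate. Neither $\sup_I f$ nor $\max_{\bar I}f$ is continuous in $f$: take $I=(0,1/2)$ and let a unit spike approach $1/2$, from the left in the first case and from the right in the second. Condition (\ref{peak}) allows any height between these two numbers, and this is what lets it pass to the limit.
\end{remark}

\subsection{Some earlier work}\label{lit}

\citet{ccf} start from the compactness and completeness theorems for the space of compact sets. The first of these is the selection theorem usually named after Blaschke; see \citet[Section 7.3]{bbi}. They then show that a limit of hypographs is the hypograph of a USC function. Separability and the convergence of maxima receive separate proofs, by step functions and by subsequences respectively. Proposition \ref{match} is a two-function variant of their step function estimate.

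Hausdorff distances between hypographs, and approximation by USC step functions, were studied earlier by \citet{beer}. For the related Attouch--Wets distance, the compactness of closed bounded sets is in \citet[Chapter 7]{rw}, and covering numbers are estimated by \citet{royset}. For fuzzy sets, \citet{huang} obtains compactness criteria by applying the selection theorem to level sets.

The argument closest to ours is the proof of compactness for De Giorgi's $\Gamma$-convergence; see \citet[Chapter 8]{dm}. We borrow from it the diagonal extraction over a countable base and formula (\ref{limit}) for the limit. The same formula is the ``sup derivative'' of \citet{ver}. Passing to the limit along extremal points is also a familiar device in that theory \citep[Chapter 7]{dm}. What we add is to extract the {\it positions} of the maxima together with their values. The limits then satisfy (\ref{peak}), and Proposition \ref{match} gives convergence in $\Haus$ directly.

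\subsection{The topology of $(\E,\Haus)$}

The following is Theorem 1 of \citet{ccf}, with part (b) in a quantitative form.

\begin{thm}\label{topo}
(a) Every closed bounded subset of $(\E,\Haus)$ is compact. The space is locally compact, complete and separable.

(b) For all $f,g\in\E$,
$$
\max f=\Haus(f,0)\qquad\text{and}\qquad|\max f-\max g|\le\Haus(f,g),
$$
where the maxima are over $[0,1]$. In particular, $\Haus(f_n,f)\to0$ implies $\max f_n\to\max f$.
\end{thm}

Two comments indicate the scope of the proof.

\begin{itemize}
\item[(i)] It does not use the order of $[0,1]$. It applies to any non-empty compact metric space $(X,\rho)$, with the metric $(\rho^2+|\cdot|^2)^{1/2}$ on $X\times[0,\infty)$. One reads ``diameter'' for ``length'', and replaces the rational intervals by the open balls with rational radii and centres in a countable dense set.

\item[(ii)] In that form it also proves the selection theorem from which the original argument starts. Rescale $X$ to have diameter at most 1, so that $\Haus(\ind_A,\ind_C)=d_H(A,C)$ for non-empty compact $A,C\subset X$. For a sequence of such indicators the peaks can be chosen with heights 0 or 1. The limit (\ref{limit}) is then the indicator of a closed set, which is non-empty by (b).
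\end{itemize}

\section{Concluding remarks}\label{conclu}

We know of two earlier routes to the compactness assertion in Theorem \ref{topo}. Both go through an auxiliary limit.

The first route produces a limit {\it set}, checks that it is a hypograph, and checks that the corresponding function is USC. The two checks can be made briefly, but only because the substance lies in the selection theorem. That theorem has a proof of its own, for instance through the completeness and total boundedness of the space of compact sets, or through the Arzel\`a--Ascoli theorem for distance functions.

The second route produces a {\it $\Gamma$-limit} of the functions $-f_n$. It then needs two conversion theorems: from $\Gamma$-convergence to Kuratowski convergence of sets \citep[Chapter 4]{dm}, and from Kuratowski to Hausdorff convergence for uniformly bounded sets \citep[Chapter 4]{rw}.

The proof below needs none of these results. It extracts one subsequence, writes down a limit that is USC by its form, and verifies one inequality, (\ref{key}). There is no argument by contradiction and no second notion of convergence. Completeness and separability need no further construction, and part (b) is the triangle inequality.

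\section*{Appendix}

\noindent{\bf Proof of Proposition \ref{match}.}
Let $(x,y)\in H_f$ and choose $j$ with $x\in I_j$. By (\ref{peak}) we have $y\le a_j$, and the point $(t_j,\min\{y,b_j\})$ belongs to $H_g$. This point differs from $(x,y)$ by at most $\eps$ in the first coordinate and by at most $|a_j-b_j|$ in the second. Hence $d((x,y),H_g)\le\eps+|a_j-b_j|$. Now exchange $f$ and $g$. \qed

\bigskip

\noindent{\bf Proof of Theorem \ref{topo}.}

(b) The set $H_0=[0,1]\times\{0\}$ is contained in $H_f$, and a point $(x,y)\in H_f$ is at distance $y$ from it. So $\Haus(f,0)=\max f$, and the triangle inequality gives the rest.

\medskip

(a) Let $\{f_n\}$ be a bounded sequence in $\E$. We show that it has a convergent subsequence. By (b), there is a constant $M$ with $f_n\le M$ for all $n$.

Let $\mathcal I$ be the countable family of non-empty intervals $(q,r)\cap[0,1]$ with $q,r\in\mathbb Q$. They are open in $[0,1]$. For each $n$ and each $I\in\mathcal I$, choose a peak $(s_n^I,a_n^I)$ of $f_n$ over $I$. It lies in the compact rectangle $\bar I\times[0,M]$. Passing to a diagonal subsequence, we may assume that
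$$
(s_n^I,a_n^I)\longrightarrow(s^I,a^I)\in\bar I\times[0,M]\qquad\text{for every }I\in\mathcal I.
$$
Define
\begin{equation}\label{limit}
f(x)=\inf\{a^J:\ J\in\mathcal I,\ x\in J\},\qquad x\in[0,1].
\end{equation}
Then $0\le f\le M$, and $\{f<c\}$ is the union of the open sets $J\in\mathcal I$ with $a^J<c$. So $f\in\E$.

We claim that $(s^I,a^I)$ is a peak of $f$ over $I$. By (\ref{limit}), $f\le a^I$ on $I$. If $J\in\mathcal I$ contains $s^I$, then for all large $n$ it contains $s_n^I$, and (\ref{peak}) gives
\begin{equation}\label{key}
a_n^I\le f_n(s_n^I)\le a_n^J.
\end{equation}
Hence $a^I\le a^J$. Taking the infimum over these $J$ gives $a^I\le f(s^I)$, which proves the claim.

Given $\eps>0$, cover $[0,1]$ by intervals $I_1,\dots,I_k\in\mathcal I$ of length at most $\eps$. By Proposition \ref{match},
$$
\Haus(f_n,f)\le\eps+\max_{1\le j\le k}\big|a_n^{I_j}-a^{I_j}\big|\le2\eps\qquad\text{for all large }n.
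$$
Thus $\Haus(f_n,f)\to0$.

It follows that closed bounded sets are sequentially compact, hence compact. In particular the closed balls are compact, so $\E$ is locally compact. A Cauchy sequence is bounded, so it has a convergent subsequence and therefore converges. Finally, $\E$ is the union of the balls $\{g:\Haus(g,0)\le m\}$, $m=1,2,\dots$. Each is a compact metric space, hence separable, and so $\E$ is separable. \qed

\end{document}
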